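\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Last-Iterate Exponent of Bregman Proximal SAGA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman proximal SAGA with a safeguarded adaptive step size returns its last iterate. Its $O(n/K)$ guarantee for convex sums of $n$ terms, due to Jin et al., concerns the average of all $K$ iterates. We determine how much averaging this guarantee needs. In every finite-dimensional normed space, the average over the last four passes already satisfies a smaller bound than the known ergodic one, under a larger step-size cap and without a norm-dependent mini-batch constant. With single samples, step sizes at most $\eta$, and component smoothness $M$, the average of the last $t\le n$ iterates loses at most a factor $O((n/t)^\gamma)$, where $\gamma=2\eta M/(2+\eta M)$. The loss does not grow with $K$, and $t=1$ covers the returned point. We then prove that this exponent is exact: for quadratic components on a simplex and a smooth strongly convex kernel, the loss can be $n^{-o(1)}(n/t)^\gamma$ at any prescribed horizon $K\ge n$.
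\end{abstract}

\section{Introduction}
Let $\mathbf E$ be a finite-dimensional real normed space. We consider the convex problem
\begin{equation}\label{problem}
 \min_{x\in\mathbf E}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with differentiable components $f_i$, a convex regularizer $h$, and a minimizer $x^*$. Given a gradient estimate $g_k$ and a kernel $\psi$ with Bregman divergence $D_\psi$, a Bregman proximal step computes
\begin{equation}\label{update}
 x_{k+1}=\arg\min_x\Big\{h(x)+\ip{g_k}{x}+\frac1{\eta_k}D_\psi(x,x_k)\Big\}.
\end{equation}

The Ada-BPSG method of Jin et al.\ \cite{jin} takes $g_k$ to be the SAGA estimator \cite{saga} with batch size $b$. It chooses nondecreasing steps $\eta_k\in[\eta_{\min},\eta_{\max}]$ by a safeguarded Barzilai--Borwein rule. Write $\Delta_0:=F(x_0)-F(x^*)$. Their main result \cite[Theorem 3.6]{jin} is
\begin{equation}\label{old}
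 \E F\Big(\frac1K\sum_{k=1}^Kx_k\Big)-F(x^*)
 \le\frac1K\Big[\Big(\frac n{2b}+1\Big)\Delta_0+\frac{2D_\psi(x^*,x_0)}{\eta_{\min}}\Big],
\end{equation}
provided that $\eta_{\max}\le(\bar L+32\sigma_bM/b)^{-1}$. Here $\bar L$ is the smoothness of $f$ relative to $\psi$, $M$ is the smoothness of the components, and $\sigma_b\ge1$ measures how poorly averaging reduces variance in the dual norm. For a run started at $\eta_0=\eta_{\min}$, the bound \eqref{old} has the order of the benchmark
\begin{equation}\label{bench}
 \cE_K:=\frac1K\Big[\frac nb\,\Delta_0+\frac{D_\psi(x^*,x_0)}{\eta_0}\Big].
\end{equation}

The method returns $x_K$, which \eqref{old} does not cover. Replacing $x_K$ by the full average has a cost: the average retains the early iterates, and it can destroy sparsity produced by the proximal step. We therefore study all suffix averages
\[
 \bar x_{K,t}:=\frac1t\sum_{k=K-t+1}^Kx_k,\qquad 1\le t\le K,
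\]
from the full average ($t=K$) to the last iterate ($t=1$).

\subsection{Related work and positioning}
Ergodic rates for Euclidean SAGA go back to \cite{saga}, and Khaled et al.\ \cite{khaled} give a unified treatment with mini-batches. The analysis of \cite{jin} follows earlier work on SAGA in non-Euclidean norms \cite{xie}. Dragomir et al.\ \cite{deh} and Traor\'e and Ochs \cite{traore} study Bregman variance reduction under other conditions on the kernel. Mini-batch bounds for mirror descent commonly contain a geometric constant that plays the role of $\sigma_b$; see \cite{cotter}. Accelerated methods such as Varag \cite{varag} have better gradient complexity than SAGA. Our subject is the behavior of the SAGA iteration itself.

For stochastic gradient descent (SGD), Shamir and Zhang \cite{sz} obtain last-iterate bounds by using past iterates as comparators, and Liu and Zhou \cite{lz} treat composite mirror descent with bounded noise. Grimmer and Shen \cite{gs} and Condat and Richt\'arik \cite{cr} give exact Euclidean bounds under a variance bound. Attia et al.\ \cite{attia} and Garrigos et al.\ \cite{garrigos} are the closest to our upper bound. They assume smooth convex components, and their Euclidean SGD bounds lose a power of the horizon. Under interpolation, the loss in \cite{attia} is $K^{\eta M/2}$, and no matching lower bound is given there. Table \ref{tab} compares these settings.

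\begin{table}[t]
\centering\small
\caption{Convex guarantees with single samples and steps at most $\eta$. Here $\gamma=2\eta M/(2+\eta M)$ and $\cE_K$ is defined in \eqref{bench}.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference&Method&Geometry&Output&Expected gap\\
\midrule
\cite{attia}&SGD, interpolation&Euclidean&last iterate&$O(K^{-1+\eta M/2})$\\
\cite{saga,khaled}&SAGA&Euclidean&full average&$O(\cE_K)$\\
\cite{jin}&Ada-BPSG&Bregman&full average&$O(\cE_K)$\\
Theorem \ref{upper}(i)&Ada-BPSG&Bregman&last $t\ge4n$ iterates&$\le\cE_K$\\
Theorem \ref{upper}(ii)&Ada-BPSG&Bregman&last $t\le n$ iterates&$O((n/t)^\gamma\cE_K)$\\
Theorem \ref{lower}&Ada-BPSG&Bregman&last $t\le n$ iterates&$\ge n^{-o(1)}(n/t)^\gamma\cE_K$\\
\bottomrule
\end{tabular}
\end{table}

Our proofs borrow several ideas. The comparison of consecutive suffixes comes from \cite{sz}. The use of the self-bounding inequality with an index-dependent Young inequality comes from \cite{attia}. Our mini-batch lemma combines Hoeffding's comparison of sampling schemes \cite{hoeffding} with the martingale argument for uniform convexity of Pisier \cite{pisier}. Designing the kernel as part of a hard instance follows Dragomir et al.\ \cite{dtab}, and making the gap rise just before a prescribed horizon follows Harvey et al.\ \cite{harvey}. We use these tools to answer the following question.

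\medskip
\emph{How much does Bregman proximal SAGA lose when its iterates are not averaged?}

\subsection{Contributions}
\begin{itemize}
\item \textbf{A stronger bound from the last four passes.}
For the unchanged method, we prove a bound smaller than \eqref{old} for every suffix of length at least $\min\{K,4n/b\}$. The cap is relaxed to $(\bar L+8M/b)^{-1}$, so $\sigma_b$ disappears in every norm.

\item \textbf{A bound for every shorter suffix.}
A suffix of length $t\le n/b$ loses a factor $O((n/(bt))^\gamma)$, with an explicit exponent and an absolute constant. This includes the last iterate.

\item \textbf{A matching lower bound.}
For $b=1$, the exponent $\gamma=2\eta M/(2+\eta M)$ cannot be reduced for any admissible step size. Thus, at fixed $\eta M$, the last iterate can be polynomially worse in $n$ than \eqref{old}, on instances that meet all the assumptions of \cite{jin}.
\end{itemize}

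\section{Algorithm}
Algorithm \ref{alg} is the iteration of \cite{jin} with the step-size rule left open. Ada-BPSG periodically forms a regularized Barzilai--Borwein ratio from past table updates. It clips the ratio to $[\eta_{\min},\eta_{\max}]$ and keeps the larger of this value and the previous step. It is therefore an instance of Algorithm \ref{alg}. If it starts at $\eta_0=\eta_{\max}$, its step is constant, so a lower bound for constant steps also applies to it.

\begin{algorithm}[ht]
\caption{Bregman proximal SAGA with safeguarded steps}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\operatorname{dom}h$, batch size $b$, kernel $\psi$, steps $0<\eta_0\le\eta_{\max}$
\State Set $\varphi_i^0=x_0$ for $i\in[n]:=\{1,\dots,n\}$
\For{$k=0,1,2,\dots$}
\State If $k\ge1$, choose $\eta_k\in[\eta_{k-1},\eta_{\max}]$ as a function of $B_0,\dots,B_{k-1}$
\State Draw a uniform $b$-element subset $B_k\subset[n]$, independently of the past
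\State $g_k=\frac1b\sum_{i\in B_k}\big(\nabla f_i(x_k)-\nabla f_i(\varphi_i^k)\big)+\frac1n\sum_{i=1}^n\nabla f_i(\varphi_i^k)$
\State Compute $x_{k+1}$ by \eqref{update}
\State Set $\varphi_i^{k+1}=x_k$ for $i\in B_k$, and $\varphi_i^{k+1}=\varphi_i^k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
The analysis separates two time scales. Over several passes the table is renewed, and a suitable suffix average cannot increase when the suffix is shortened. Within one pass the table is largely frozen, and the noise can amplify the gap. We first bound the noise, then bound this amplification, and finally show that its exponent is attained. All proofs are in Appendix \ref{proofs}.

\subsection{Preliminaries}
The norm of $\mathbf E$ is $\|\cdot\|$, its dual is $\|\cdot\|_*$, and $\ip\cdot\cdot$ is the duality pairing. For a function $\phi$ differentiable at $y$, put
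\[
 D_\phi(x,y):=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}.
\]
Let $\cF_k:=\sigma(B_0,\dots,B_{k-1})$ and $\E_k:=\E[\,\cdot\mid\cF_k]$. Each iterate takes finitely many values, so all expectations below are finite sums. One pass consists of $N:=n/b$ iterations, and we set $W:=\lceil4N\rceil\le5N$.

\subsection{Safeguarded step-size framework}
The steps of Algorithm \ref{alg} are nondecreasing, and $\eta_k$ is $\cF_k$-measurable. With the constants $\bar L$ and $M$ of Assumption \ref{ass} below, the upper bounds require
\begin{equation}\label{cap}
 \eta_{\max}\le\frac1{\bar L+8M/b}.
\end{equation}
Define
\begin{equation}\label{exponent}
 \theta:=\frac{\eta_{\max}M}{b(1-\eta_{\max}\bar L)},\qquad
 \omega:=\begin{cases}\eta_{\max}M,&b=1,\\ \theta,&b\ge2,\end{cases}\qquad
 \gamma:=\frac{2\omega}{2+\omega}.
\end{equation}
Condition \eqref{cap} gives $\gamma\le\omega\le\theta\le1/8$.

\subsection{Assumptions}
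\begin{assumption}\label{ass}
The steps \eqref{update} are well defined. A convex set $\cD\subset\operatorname{dom}h$ contains all iterates and a minimizer $x^*$, and each $f_i$ is differentiable near $\cD$.
\begin{enumerate}
\item \textbf{Geometry.} The function $h$ is proper, closed, and convex. The kernel $\psi$ is finite and convex on $\cD$, and differentiable on an open convex set $\mathcal U$ containing the iterates. For $u\in\cD$ and $x\in\cD\cap\mathcal U$, we have $D_\psi(u,x)\ge\frac12\|u-x\|^2$.
\item \textbf{Relative smoothness.} For the same $u$ and $x$, we have $D_f(u,x)\le\bar LD_\psi(u,x)$.
\item \textbf{Averaged self-bounding.} For a constant $M>0$ and all $x,y\in\cD$,
\[
 \frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|_*^2\le2MD_f(x,y).
\]
\end{enumerate}
\end{assumption}

\paragraph{Role of the assumptions.}
These conditions follow from \cite[Assumption 3.4]{jin} by intersecting the region used there with $\operatorname{dom}h$ and averaging the componentwise self-bounding inequality. Item 3 makes $f$ convex on $\cD$. We do not require a bounded region, convex individual components, or a second-moment constant for mini-batches. The set $\mathcal U$ accommodates kernels, such as the entropy, that are not differentiable on the boundary.

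\subsection{Variance bounds}
In a general norm, a mini-batch need not divide the variance by $b$. For the $\ell_1$ norm on $\R^d$, the constant $\sigma_b$ can be of order $\min\{b,\log d\}$. The descent argument, however, only involves the pairing of the error with the next iterate. This pairing always enjoys the full reduction.

\begin{lemma}[Mini-batch pairing]\label{batch}
Suppose Item 1 of Assumption \ref{ass} holds. Let $y_1,\dots,y_n\in\mathbf E^*$ have mean $\bar y$, and let $B$ be a uniform $b$-element subset of $[n]$. Let $x\in\cD\cap\mathcal U$ be fixed, and let $u\in\cD\cap\mathcal U$ be any function of $B$. Then
\[
 \Big|\E\Big\langle\frac1b\sum_{i\in B}y_i-\bar y,\ u\Big\rangle\Big|
 \le\Big(\frac1{bn}\sum_{i=1}^n\|y_i\|_*^2\Big)^{1/2}\big(2\E D_\psi(u,x)\big)^{1/2}.
\]
\end{lemma}

For random tables $u=(u_i)$ and $u'=(u_i')$ with entries in $\cD$, define
\[
 \rho(u,u'):=\Big(\frac1{2Mn}\sum_{i=1}^n\E\|\nabla f_i(u_i)-\nabla f_i(u_i')\|_*^2\Big)^{1/2}.
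\]
We identify a point with the table whose entries all equal it. The function $\rho$ is symmetric and obeys the triangle inequality. For random points, Item 3 gives $\rho(x,y)^2\le\E D_f(x,y)$. Put $V_k:=\rho(x_k,\varphi^k)^2$.

\begin{lemma}[Table variance on a window]\label{table}
Let $0\le j\le m$, and let $z\in\cD$ be $\cF_j$-measurable. Then
\[
 \sum_{k=j}^mV_k\le2N\rho(z,\varphi^j)^2+4\sum_{k=j}^m\rho(z,x_k)^2.
\]
\end{lemma}

\subsection{Convex analysis}
Taking $z=x^*$ in Lemma \ref{table} leads to an ergodic bound. Taking $z=x_j$ transfers that bound to suffixes.

\begin{theorem}\label{upper}
Suppose Assumption \ref{ass} and \eqref{cap} hold. Put
\[
 R_0:=\min\{\Delta_0,\ \bar LD_\psi(x^*,x_0)\},\qquad
 \cB:=\frac{D_\psi(x^*,x_0)}{\eta_0}+4\theta NR_0 .
\]
There is an absolute constant $C$ such that the following hold for all $K\ge1$.
\begin{enumerate}
\item[(i)] If $\min\{K,W\}\le t\le K$, then
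\[
 \E F(\bar x_{K,t})-F(x^*)\le\frac{\cB}K .
\]
\item[(ii)] If $1\le t\le\min\{K,W\}$, then
\[
 \E F(\bar x_{K,t})-F(x^*)
 \le C\Big(\frac Nt\Big)^\gamma\Big(\frac{\cB}K+R_0e^{-K/N}\Big)
 \le C\Big(\frac Nt\Big)^\gamma\cE_K .
\]
\end{enumerate}
In particular, $\E F(x_K)-F(x^*)\le C(n/b)^\gamma\cE_K$.
\end{theorem}

Since $4\theta\le1/2$ and $\eta_0\ge\eta_{\min}$, the case $t=K$ of part (i) implies \eqref{old}. Under the cap of \cite{jin} we have $\theta\le1/(32\sigma_b)$. In that case $\cB/K$ is at most half the right side of \eqref{old}, and $\gamma\le2/65$.

\begin{remark}[A tuned step]
Take the constant step with $\eta^{-1}=\bar L+8(M/b)\log(eN)+\sqrt{nM\bar L}/b$. Then $N^\gamma\le e^{1/8}$ and $\cB\le5D_\psi(x^*,x_0)/\eta$. For $K\ge2N\log N$ we also have $e^{-K/N}\le1/K$, so
\[
 \E F(x_K)-F(x^*)=O\Big(\Big[\bar L+\frac{M\log(eN)+\sqrt{nM\bar L}}b\Big]\frac{D_\psi(x^*,x_0)}K\Big).
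\]
This is an $O(\sqrt n/K)$ bound for the returned point in every norm. For the full average in Euclidean space, that order follows by tuning the bounds of \cite{khaled}.
\end{remark}

\subsection{Lower bound}
The next theorem shows that the factor $(N/t)^\gamma$ is a property of the method.

\begin{theorem}\label{lower}
Fix $M,\bar L,\eta,\eps_0>0$ with $\omega:=\eta M\le1$, and let $\gamma:=2\omega/(2+\omega)$. There is $n_0$, depending only on $\omega$, $M/\bar L$, and $\eps_0$, with the following property. For all $n\ge n_0$ and $K\ge n$, there is an instance satisfying Assumption \ref{ass} on which Algorithm \ref{alg}, with $b=1$ and $\eta_k\equiv\eta$, obeys
\[
 \E F(\bar x_{K,t})-F(x^*)\ge n^{-\eps_0}\Big(\frac nt\Big)^\gamma\cE_K>0
 \qquad\text{for all }1\le t\le n.
\]
In this instance the norm comes from an inner product, each $f_i$ is a convex quadratic with $M$-Lipschitz gradient, and $h$ is the indicator of a simplex. The kernel is infinitely differentiable and $1$-strongly convex on $\mathbf E$.
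\end{theorem}

The two theorems identify the exponent. Fix $b=1$ and a constant step $\eta\le(\bar L+8M)^{-1}$. Let $P_n$ be the supremum of $(\E F(x_K)-F(x^*))/\cE_K$ over all horizons and all instances with $n$ components that satisfy Assumption \ref{ass} and $\cE_K>0$. Then
\[
 \lim_{n\to\infty}\frac{\log P_n}{\log n}=\frac{2\eta M}{2+\eta M}.
\]

In the hard instance, the iterates wait until less than one pass remains. Most later samples then meet an outdated table entry and inject noise. The kernel converts this noise into growth of a residual shared by all components, and the larger residual increases the noise at the next step.

\section{Conclusion}
The ergodic guarantee of Bregman proximal SAGA needs only the last four passes, and it holds without a geometric mini-batch constant. With single samples, shortening the average to $t\le n$ iterates costs $(n/t)^\gamma$ in the worst case, up to a factor $n^{o(1)}$, where $\gamma=2\eta M/(2+\eta M)$.

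\paragraph{Limitations and directions.}
The cap \eqref{cap} still depends on $\bar L$ and $M$. For $b\ge2$ we prove only the upper bound. The hard instance has very large dimension, and its nonquadratic kernel depends on $K$ and $\eta$. It does not rule out a smaller loss for a specific kernel such as the entropy. The nonconvex result of \cite{jin} is not addressed here.

\appendix
\section{Proofs and Supplementary Details}\label{proofs}

\subsection{Auxiliary inequalities}
The optimality condition of \eqref{update} gives the standard three-point inequality (see \cite[Lemma A.1]{jin}): for $z\in\cD$,
\begin{equation}\label{three}
 h(x_{k+1})-h(z)+\ip{g_k}{x_{k+1}-z}
 \le\frac{D_\psi(z,x_k)-D_\psi(z,x_{k+1})-D_\psi(x_{k+1},x_k)}{\eta_k}.
\end{equation}
Because $1/\eta_k$ is nonincreasing and $D_\psi\ge0$, every sample path satisfies
\begin{equation}\label{tele}
 \sum_{k=j}^m\frac{D_\psi(z,x_k)-D_\psi(z,x_{k+1})}{\eta_k}\le\frac{D_\psi(z,x_j)}{\eta_j}.
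\end{equation}
The exponent $\gamma$ comes from the following scalar lemma, in which time runs backward from the horizon. Its proof is a weighted argument of Hardy type.

\begin{lemma}\label{scalar}
Let $0<\omega\le1/8$, $\gamma=2\omega/(2+\omega)$, and $\sigma\ge0$. Suppose that $r(t)\ge0$, $\delta(t)\ge r(t)^2$, and
\begin{equation}\label{scalarhyp}
 \sum_{s=1}^t\big[\delta(s)-\delta(t)+(r(s)-r(t))^2-\omega(r(s)+\sigma)^2\big]\le\delta(t)
\end{equation}
for $t=1,\dots,T$. Then $A(t):=\frac1t\sum_{s=1}^t\delta(s)$ satisfies
\[
 A(t)\le720\,(T/t)^\gamma\big(A(T)+\sigma^2\big),\qquad t=1,\dots,T.
\]
\end{lemma}

\begin{proof}
If $T\le10$, then $A(t)\le10A(T)$. Assume $T>10$. Extend $\delta$ and $r$ to $(0,T]$ as constants on each interval $(t-1,t]$, and put $A(\tau):=\tau^{-1}\int_0^\tau\delta$.

Replacing the sum in \eqref{scalarhyp} by the integral up to $\tau\in(t-1,t]$ increases it by at most $\omega(r(\tau)+\sigma)^2\le2\omega\delta(\tau)+2\omega\sigma^2$. Also $\int_0^\tau r\le\tau\sqrt{A(\tau)}$. Hence
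\[
 \int_0^\tau\big[\delta(s)-\delta(\tau)+(r(s)-r(\tau))^2-\omega r(s)^2\big]ds\le E(\tau),
\]
where
\[
 E(\tau):=(1+2\omega)\delta(\tau)+\omega(2+\tau)\sigma^2+2\omega\sigma\tau\sqrt{A(\tau)}.
\]
Apply $(x-y)^2\ge(1-\lambda)x^2+(1-\lambda^{-1})y^2$ with $\lambda=(s/\tau)^{\gamma/2}$. The definition of $\gamma$ gives
\begin{equation}\label{ident}
 \frac1{1-\gamma/2}=1+\frac\omega2,\qquad \frac{2-\omega}{1-\gamma}=2+\omega .
\end{equation}
In particular $\int_0^\tau(1-\lambda^{-1})\,ds=-\omega\tau/2$, and so
\begin{equation}\label{young}
 \int_0^\tau\big[\delta(s)+\big(1-\omega-(s/\tau)^{\gamma/2}\big)r(s)^2\big]ds
 \le\tau\Big[\delta(\tau)+\frac\omega2r(\tau)^2\Big]+E(\tau).
\end{equation}

Define the locally absolutely continuous function
\[
 \Phi(\tau):=\frac{\tau^{\gamma-1}}{1-\gamma}\int_0^\tau\big[\delta(s)+(1-\omega)r(s)^2\big]ds
 -\frac{\tau^{\gamma/2-1}}{1-\gamma/2}\int_0^\tau s^{\gamma/2}r(s)^2ds .
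\]
Its second term is at most $\frac{\tau^{\gamma-1}}{1-\gamma}\int_0^\tau r^2$ in absolute value. With $r^2\le\delta$ and \eqref{ident}, this gives
\begin{equation}\label{sandwich}
 \tfrac78\tau^\gamma A(\tau)\le\Phi(\tau)\le3\tau^\gamma A(\tau).
\end{equation}
Differentiating the two prefactors in $\Phi$ produces $-\tau^{\gamma-2}$ times the left side of \eqref{young}. Thus, for almost every $\tau$, with $\delta$, $r$, and $E$ evaluated at $\tau$,
\begin{align*}
 \Phi'(\tau)&\ge\tau^{\gamma-1}\Big[\frac{\delta+(1-\omega)r^2}{1-\gamma}-\delta-(1+\omega)r^2\Big]-\tau^{\gamma-2}E\\
 &=\frac{\gamma\,\tau^{\gamma-1}}{1-\gamma}(\delta-r^2)-\tau^{\gamma-2}E
 \ \ge\ -\tau^{\gamma-2}E .
\end{align*}

Let $X:=\max_{10\le\tau\le T}\tau^\gamma A(\tau)$. Integrating from a maximizer to $T$ and using \eqref{sandwich}, we obtain
\[
 \tfrac78X\le3T^\gamma A(T)+\int_{10}^T\tau^{\gamma-2}E(\tau)\,d\tau .
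\]
Integration by parts gives $\int_{10}^T\tau^{\gamma-2}\delta(\tau)\,d\tau\le X/T+2X(1/10-1/T)\le X/5$. Since $\omega/\gamma\le17/16$, the three terms of $E$ contribute at most
\[
 \frac X4,\qquad 2\sigma^2T^\gamma,\qquad
 5\sigma\sqrt{XT^\gamma}\le\frac X4+25\sigma^2T^\gamma,
\]
respectively. Therefore $X\le72\,T^\gamma(A(T)+\sigma^2)$. This proves the claim for $t\ge10$. For $1\le t<10$, use $t^\gamma A(t)\le10A(10)\le10X$.
\end{proof}

\subsection{Proof of Lemma \ref{batch}}
Draw $I_1,\dots,I_b$ independently and uniformly from $[n]$. Then draw $B$ uniformly among the $b$-element sets containing them. The joint law is invariant under permutations of $[n]$. Hence $B$ is uniform and, given $B$, each $I_l$ is uniform on $B$.

Let $u_l:=\E[u\mid I_1,\dots,I_l]$ for $0\le l\le b$. This is a martingale in $\cD\cap\mathcal U$. Since $I_l$ is independent of $u_{l-1}$ and $\E(u_l-u_{l-1})=0$,
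\[
 \E\Big\langle\frac1b\sum_{i\in B}y_i-\bar y,u\Big\rangle
 =\frac1b\sum_{l=1}^b\E\ip{y_{I_l}-\bar y}{u}
 =\frac1b\sum_{l=1}^b\E\ip{y_{I_l}}{u_l-u_{l-1}}.
\]
Strong convexity, the martingale property, and Jensen's inequality give
\begin{align*}
 \frac12\sum_{l=1}^b\E\|u_l-u_{l-1}\|^2
 &\le\sum_{l=1}^b\E D_\psi(u_l,u_{l-1})=\E\psi(u_b)-\psi(u_0)\\
 &\le\E\psi(u)-\psi(\E u)=\E D_\psi(u,x)-D_\psi(\E u,x)\le\E D_\psi(u,x).
\end{align*}
The claim follows from Cauchy--Schwarz and $\sum_l\E\|y_{I_l}\|_*^2=\frac bn\sum_i\|y_i\|_*^2$.\qed

\subsection{Proof of Lemma \ref{table}}
Put $p:=1/N$ and $q:=1-p$. Given $\cF_k$, each table entry is replaced by $x_k$ with probability $p$. Thus, for $k\ge j$,
\begin{equation}\label{refresh}
 \rho(z,\varphi^{k+1})^2=q\,\rho(z,\varphi^k)^2+p\,\rho(z,x_k)^2 .
\end{equation}
Summation gives
\[
 \sum_{k=j}^m\rho(z,\varphi^k)^2\le N\rho(z,\varphi^j)^2+\sum_{k=j}^m\rho(z,x_k)^2.
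\]
Now use $V_k\le2\rho(z,x_k)^2+2\rho(z,\varphi^k)^2$.\qed

\subsection{Proof of Theorem \ref{upper}}
Let $H(x):=h(x)-h(x^*)+\ip{\nabla f(x^*)}{x-x^*}$. Optimality of $x^*$ gives $H\ge0$ on $\cD$, and $F(x)-F(x^*)=D_f(x,x^*)+H(x)$. Set
\[
 \delta_k:=\E F(x_k)-F(x^*),\qquad r_k:=\rho(x^*,x_k),\qquad s_k:=\rho(x^*,\varphi^k).
\]
Then $r_k^2\le\delta_k$ and $s_0^2=s_1^2=r_0^2\le R_0$. By convexity of $F$, it suffices to bound the mean of $\delta_{K-t+1},\dots,\delta_K$.

\paragraph{Step 1: a window inequality.}
Let $z\in\cD$ be $\cF_j$-measurable, and let $k\ge j$. Relative smoothness and \eqref{three} yield
\begin{align*}
 F(x_{k+1})-F(z)+D_f(z,x_k)\le{}&\frac{D_\psi(z,x_k)-D_\psi(z,x_{k+1})}{\eta_k}\\
 &+\ip{\nabla f(x_k)-g_k}{x_{k+1}-z}-\beta D_\psi(x_{k+1},x_k),
\end{align*}
where $\beta:=\eta_{\max}^{-1}-\bar L=M/(b\theta)$. Given $\cF_k$, the error $g_k-\nabla f(x_k)$ is the centered batch mean of the vectors $y_i=\nabla f_i(x_k)-\nabla f_i(\varphi_i^k)$, and $x_{k+1}$ is a function of $B_k$. By Lemma \ref{batch} and Young's inequality, the second line has conditional expectation at most $(2\beta bn)^{-1}\sum_i\|y_i\|_*^2$. The expectation of this bound is $\theta V_k$. Summing and using \eqref{tele}, we get
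\begin{equation}\label{win1}
 \sum_{k=j}^m\big[\E F(x_{k+1})-\E F(z)+\rho(z,x_k)^2-\theta V_k\big]\le\E\frac{D_\psi(z,x_j)}{\eta_j}.
\end{equation}
Add $2\theta$ times the inequality of Lemma \ref{table}. Since $8\theta\le1$,
\begin{equation}\label{win2}
 \sum_{k=j}^m\big[\E F(x_{k+1})-\E F(z)+\theta V_k\big]
 \le\E\frac{D_\psi(z,x_j)}{\eta_j}+4\theta N\rho(z,\varphi^j)^2 .
\end{equation}

\paragraph{Step 2: long suffixes.}
For $1\le t\le K$, define
\[
 U_t:=\sum_{k=K-t+1}^K\delta_k+\theta\sum_{k=K-t+1}^{K-1}V_k .
\]
Inequality \eqref{win2} with $z=x^*$, $j=0$, and $m=K-1$ gives $U_K\le\cB$. For $W\le t<K$, apply it with $j=K-t$, $z=x_j$, and $m=K-1$. This gives
\[
 U_t\le t\delta_j+4\theta NV_j\le t(\delta_j+\theta V_j)=t(U_{t+1}-U_t).
\]
Thus $U_t/t\le U_{t+1}/(t+1)$, and consequently
\begin{equation}\label{suffix}
 \sum_{k=K-t+1}^K\delta_k\le\frac{t\cB}K\qquad\text{for }\min\{K,W\}\le t\le K.
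\end{equation}
This proves (i).

\paragraph{Step 3: the table near the horizon.}
Let $T:=\min\{K,W\}$ and $K-T<k\le K$. Unroll \eqref{refresh} with $z=x^*$, using the convention $0^0=1$:
\[
 s_k^2\le q^{k-1}R_0+p\sum_{l=1}^{k-1}q^{k-1-l}\delta_l
 =q^{k-1}R_0+\sum_{i\ge1}p^2q^{i-1}\sum_{l=\max\{1,k-i\}}^{k-1}\delta_l .
\]
The inner sum lies within the suffix of length $\min\{K,i+W\}$. By \eqref{suffix}, it is at most $(i+W)\cB/K$. Moreover, $\sum_{i\ge1}p^2q^{i-1}(i+W)=1+pW\le6$ and $q^{k-1}\le e^{5-K/N}$. Therefore
\begin{equation}\label{sigma}
 s_k^2\le\sigma^2:=\frac{6\cB}K+R_0e^{5-K/N}.
\end{equation}

\paragraph{Step 4: short suffixes.}
We claim that, for $K-T<j\le K$,
\begin{equation}\label{key}
 \sum_{k=j}^K\big[\delta_k-\delta_j+(r_k-r_j)^2-\omega(r_k+\sigma)^2\big]\le\delta_j .
\end{equation}
The triangle inequality and \eqref{sigma} give $\rho(x_j,x_k)\ge|r_k-r_j|$ and $V_k\le(r_k+\sigma)^2$. For $b\ge2$ we have $\omega=\theta$, so \eqref{key} follows from \eqref{win1} with $z=x_j$ and $m=K$, after dropping $\delta_{K+1}\ge0$.

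For $b=1$ we argue without relative smoothness. Let $B_k=\{I\}$, and put
\[
 y_i:=\nabla f_i(x_k)-\nabla f_i(x^*),\qquad y_i':=\nabla f_i(\varphi_i^k)-\nabla f_i(x^*).
\]
Then $\hat g:=g_k-\nabla f(x^*)=y_I-(y_I'-\bar y')$, where $\bar y'$ is the mean of the $y_i'$. Let $Y$ and $Y'$ be the root mean squares over $i$ of $\|y_i\|_*$ and $\|y_i'\|_*$. Apply Cauchy--Schwarz to $y_I$ and Lemma \ref{batch} to $y_I'-\bar y'$. This gives
\begin{align*}
 \E_k\ip{\hat g}{x_k-x_{k+1}}&\le(Y+Y')\sqrt{2\E_kD_\psi(x_{k+1},x_k)}\\
 &\le\frac{\E_kD_\psi(x_{k+1},x_k)}{\eta_k}+\frac{\eta_{\max}}2(Y+Y')^2 .
\end{align*}
By Minkowski's inequality, the last term has expectation at most $\omega(r_k+s_k)^2$. We also have
\[
 \E_k\ip{\hat g}{x_k-x_j}=D_f(x_k,x^*)-D_f(x_j,x^*)+D_f(x_j,x_k).
\]
With $z=x_j$, the left side of \eqref{three} equals $H(x_{k+1})-H(x_j)+\ip{\hat g}{x_{k+1}-x_j}$. Taking expectations and using \eqref{tele}, we obtain
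\[
 \sum_{k=j}^K\big[\E D_f(x_k,x^*)+\E H(x_{k+1})-\delta_j+(r_k-r_j)^2-\omega(r_k+\sigma)^2\big]\le0 .
\]
The first two terms sum to $\sum_{k=j}^K\delta_k+\E H(x_{K+1})-\E H(x_j)$, which is at least $\sum_{k=j}^K\delta_k-\delta_j$. This proves \eqref{key} for $b=1$.

Now apply Lemma \ref{scalar} with $\delta(t)=\delta_{K+1-t}$ and $r(t)=r_{K+1-t}$. By \eqref{suffix}, $A(T)\le\cB/K$. Together with \eqref{sigma} and $T\le5N$, this gives the first inequality in (ii). The second follows from $4\theta\le1/2$, $e^{-K/N}\le N/(2K)$, and $R_0\le\Delta_0$.\qed

\subsection{Kernel interpolation}
The lower bound uses a kernel that makes the iterates follow a prescribed tree. Let $\mathcal T$ be a finite tree with root $w_0$, and write $w^-$ for the parent of $w$. Put $\mathcal V:=\mathcal T\cup\{*\}$. Equip $\mathbf E=\R^{\mathcal V}$ with an inner-product norm, and let $h$ be the indicator of the simplex whose vertices are the basis vectors $e_u$, $u\in\mathcal V$.

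Suppose each nonroot node $w$ carries a number $d_w$ and a finite nonempty set $\mathcal G_w\subset\mathbf E^*$. Let $d_{w_0}:=0$, let $d_*$ be a further number, and define
\[
 c(u,w):=d_w+\max_{g\in\mathcal G_w}\eta\ip g{e_w-e_u},\qquad u\in\mathcal V.
\]

\begin{lemma}\label{kernel}
Assume the following two conditions.
\begin{enumerate}
\item[(a)] $d_w>\frac12\|e_w-e_{w^-}\|^2$ for every nonroot node $w$, and $d_*>\frac12\|e_*-e_{w_0}\|^2$.
\item[(b)] Let $w_0,\dots,w_m$ be a path from the root, let $1\le j\le m$, and let $u\ne w_m$. If $u$ is a child of $w_{j-1}$, or if $j=1$ and $u\in\{w_0,*\}$, then
\begin{equation}\label{budget}
 d_u-\sum_{k=j}^mc(u,w_k)>\tfrac12\|e_u-e_{w_m}\|^2 .
\end{equation}
\end{enumerate}
Then there is a $C^\infty$, $1$-strongly convex kernel $\psi$ on $\mathbf E$ with $D_\psi(e_*,e_{w_0})=d_*$ such that the proximal step of size $\eta$ from $e_{w^-}$, in any direction $g\in\mathcal G_w$, ends at $e_w$.
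\end{lemma}

\begin{proof}
We first prescribe the divergences $P(u,w)$ between vertices. Fix $u\in\mathcal V$. Let $o:=u^-$ if $u$ is a nonroot node, and $o:=w_0$ otherwise. Set $P(u,o):=d_u$, and on the descendants of $o$ use the recursion
\[
 P(u,w):=P(u,w^-)-c(u,w).
\]
If $o\ne w_0$, use the same recursion outside the subtree of $o$, starting from a sufficiently large value $P(u,w_0)$. Finally, set $P(*,*):=0$ and take $P(u,*)$ large for $u\ne*$.

For nonroot nodes, $c(u,u)=d_u$. Hence $P(u,u)=0$ for all $u$. Conditions (a) and (b), together with the large starting values, give
\[
 C_{uw}:=P(u,w)-\tfrac12\|e_u-e_w\|^2>0\qquad(u\ne w).
\]
Put $C_{uu}:=0$. For every nonroot node $w$ and every $u$, we also have
\begin{equation}\label{edges}
 P(w,w^-)=d_w,\qquad P(u,w^-)-P(u,w)\ge c(u,w).
\end{equation}
The inequality is an equality except on the edge entering $o$, where it follows from the large choice of $P(u,w_0)$.

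Consider the convex function $x\mapsto\max_{w\in\mathcal V}\big(-\sum_uC_{uw}x_u\big)$. At $e_w$ its value is $0$, attained only by the index $w$. It is therefore linear near each vertex. Convolve it with a smooth even probability density of sufficiently small support. The result $\psi_0$ is convex and $C^\infty$, and it is unchanged near the vertices. Thus $D_{\psi_0}(e_u,e_w)=C_{uw}$.

The kernel $\psi:=\frac12\|\cdot\|^2+\psi_0$ is $1$-strongly convex and satisfies $D_\psi(e_u,e_w)=P(u,w)$. By the three-point identity and \eqref{edges}, for $g\in\mathcal G_w$ and all $u$,
\[
 \ip{\eta g+\nabla\psi(e_w)-\nabla\psi(e_{w^-})}{e_u-e_w}
 =P(u,w^-)-P(u,w)-d_w-\eta\ip g{e_w-e_u}\ge0 .
\]
This is the optimality condition at $e_w$ for the strongly convex proximal subproblem on the simplex.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\paragraph{Step 1: parameters.}
Choose $\alpha\in(0,\gamma/2)$ and $\eps\in(0,1/20)$ such that
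\begin{equation}\label{choice}
 2\alpha-4\eps>\gamma-\eps_0,\qquad \chi:=\frac\alpha{1-\alpha}<\omega\Big(\frac12-9\eps\Big).
\end{equation}
This is possible because $\alpha<\gamma/2$ is equivalent to $\chi<\omega/2$. Note that $\alpha<1/3$. Fix the constants
\[
 L:=\lceil\eps^{-2}\rceil,\qquad\Lambda:=\max\{1+1/\eps,\ 2M/\bar L\},\qquad C_0:=3(\Lambda+L+3).
\]
Set
\[
 T:=\lfloor n^{1-\eps}\rfloor,\quad J:=K-T,\quad \tau_k:=K+1-k+\lceil n^\eps\rceil,\quad
 \lambda_k:=(\tau_k/\tau_{k+1})^\alpha\quad(J\le k\le K).
\]
Below, $o(\cdot)$ refers to $n\to\infty$ and is uniform in $K$, the nodes, and the time indices. The factors $\lambda_k$ increase with $k$ and equal $1+o(1)$.

\paragraph{Step 2: the tree.}
Step $k$ denotes the transition from $x_{k-1}$ to $x_k$, and $i_k$ is its sampled index. Steps $J+1,\dots,K$ are \emph{active}. An active step is \emph{fresh} if its index has not appeared at an earlier active step, and \emph{idle} otherwise. A sequence $(i_1,\dots,i_K)$ is \emph{good} if
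\begin{enumerate}
\item[(G1)] any $L$ consecutive active steps include at most $\eps L$ idle steps;
\item[(G2)] no idle step repeats one of the $L$ most recent fresh indices.
\end{enumerate}
Given the past, an active step is idle with probability at most $n^{-\eps}$. Hence (G1) fails with probability at most $T2^Ln^{-\eps^2L}=o(1)$. Condition (G2) fails with probability at most $TL/n=o(1)$. For large $n$, the sequence is therefore good with probability at least $1/2$.

Label each fresh step by its index, and every other step by a blank. Let $\mathcal T$ be the tree of all prefixes of label sequences of good sequences. Up to depth $J$ it is a single path.

Along a path $w_0,w_1,\dots$, we define an amplitude $a_k\ge0$ and a vector $v_k\in\R^n$. Set $a_k=0$ for $k<J$, $a_J=1$, and $v_k=0$ for $k\le J$. An idle step changes neither quantity. At a fresh step $k$, let $k'$ be the preceding fresh step, or $J$ if there is none, and put
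\begin{equation}\label{move}
 \kappa_k:=\frac{\omega a_{k-1}}{1+3\eps},\qquad a_k:=\lambda_{k'}a_{k-1},\qquad
 v_k-v_{k-1}:=\kappa_k\mathbf 1_{i_k}-\frac1L\sum_l\kappa_l\mathbf 1_{i_l}.
\end{equation}
Here $\mathbf 1_i$ is a basis vector of $\R^n$. The index $l$ runs over the last $L$ fresh steps before $k$, or over all of them if there are fewer. So each raised coordinate returns to zero in $L$ further fresh steps. In particular, $v_k\ge0$ and $v_k$ is supported on the $L$ most recent fresh indices. These data depend only on the node, and we also write them as $a_w$ and $v_w$. Set $a_*:=0$ and $v_*:=0$.

We record three facts. First, the increments of $v$ at fresh steps $k\ne\tilde k$ satisfy
\begin{equation}\label{obtuse}
 \|v_k-v_{k-1}\|_2^2\le(1+1/L)\kappa_k^2,\qquad
 \ip{v_k-v_{k-1}}{v_{\tilde k}-v_{\tilde k-1}}\le0 .
\end{equation}
Both follow from the fact that the $\kappa_l$ are nondecreasing. For the second, let $k<\tilde k$. The supports are disjoint unless $k$ is among the last $L$ fresh steps before $\tilde k$. In that case the inner product is at most $-\kappa_k^2/L+L\kappa_k^2/L^2=0$.

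Second, since $\lambda_{k'}\le\lambda_k$,
\begin{equation}\label{ratio}
 1\le\frac{a_{k-1}}{a_{j-1}}\le\Big(\frac{\tau_j}{\tau_k}\Big)^\alpha=\Big(1-\frac{k-j}{\tau_j}\Big)^{-\alpha}
 \qquad(J<j\le k\le K+1).
\end{equation}

Third,
\begin{align}
 \sum_{k=J}^ma_k^2&\le3(m-J+1)&&(J\le m\le K),\label{mass}\\
 \sum_{k=j}^ma_{k-1}(a_{k-1}-a_{j-1})&\le\chi\sum_{k=j}^ma_{k-1}^2&&(J<j\le m\le K).\label{growth}
\end{align}
To see this, note that for an increasing function on $[0,1)$, a left Riemann mean over an initial subinterval is at most the integral over $[0,1)$. Applied to $(1-s)^{-2\alpha}$, this and \eqref{ratio} give \eqref{mass}. For \eqref{growth}, the function $\phi(y)=(1-\chi)y^2-y$ increases on $[1,\infty)$. So the mean of $\phi(a_{k-1}/a_{j-1})$ over $j\le k\le m$ is at most
\[
 \int_0^1\phi\big((1-s)^{-\alpha}\big)ds=\frac{1-\chi}{1-2\alpha}-\frac1{1-\alpha}=0 .
\]

\paragraph{Step 3: the instance.}
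For a node $w$ of depth $k$, put
\[
 \ell_w:=C_0\mathbf 1_{\{k<J\}}+\frac{K-k}K,
\]
and put $\ell_*:=0$. Extend $a$, $v$, and $\ell$ from the vertices to linear maps on $\mathbf E=\R^{\mathcal V}$. Write $v^i(x)$ for the $i$th coordinate of $v(x)$. For a small $\nu>0$ chosen below, define
\begin{align*}
 f_i(x)&:=\frac M2\big(a(x)-v^i(x)\big)^2+\frac{\ell(x)}\eta,\\
 \|x\|^2&:=\Lambda a(x)^2+(1+\eps)\|v(x)\|_2^2+\nu\|x\|_2^2 .
\end{align*}
Young's inequality gives $|a(x)-v^i(x)|\le\|x\|$. Therefore $\nabla f_i$ is $M$-Lipschitz and $\|\nabla f_i(x)-\nabla f_i(x')\|_*^2\le2MD_{f_i}(x,x')$. For $n\ge2M/\bar L$,
\[
 D_f(x,x')\le Ma(x-x')^2+\frac Mn\|v(x-x')\|_2^2\le\frac{\bar L}2\|x-x'\|^2 .
\]
Thus Assumption \ref{ass} holds on the simplex for every smooth $1$-strongly convex kernel. We have $F\ge0$ and $F(e_*)=0$. Take $x^*=e_*$ and $x_0=e_{w_0}$.

Fix a good sequence with path $w_0,\dots,w_K$, and suppose the iterates before step $k$ are $e_{w_0},\dots,e_{w_{k-1}}$. Let $y_i$ be the residual $a-v^i$ at the point stored for component $i$ before step $k$. By (G2), the sampled coordinate of $v$ is always zero. Hence $y_i$ is the amplitude just before the most recent active draw of $i$, or zero if there has been no such draw. The SAGA estimator $g$ at step $k$ satisfies
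\begin{equation}\label{pair}
 \eta\ip g{e_{w_k}-e_u}=\ell_{w_k}-\ell_u+\omega\|z\|_1(a_k-a_u)-\omega\ip z{v_k-v_u},
\end{equation}
where
\[
 z:=(a_{k-1}-y_{i_k})\mathbf 1_{i_k}+y/n\ge0,\qquad \|z\|_1\le(1+T/n)a_{k-1}.
\]
Let $\mathcal G_w$ be the finite set of these estimators over all good sequences whose path passes through $w$. Every estimate of \eqref{pair} below holds for each member of $\mathcal G_{w_k}$ separately.

Put
\[
 Q(u,w):=\frac\Lambda2(a_u-a_w)^2+\frac{1+\eps}2\|v_u-v_w\|_2^2,
\]
so that $\frac12\|e_u-e_w\|^2=Q(u,w)+\nu$ for $u\ne w$. Define $d_*:=(2C_0+2)K$, and for nonroot nodes
\[
 d_w:=2\nu+\begin{cases}(\frac12+\eps)\kappa_k^2,&\text{if $w$ is reached by a fresh step $k$},\\ Q(w,w^-),&\text{otherwise}.\end{cases}
\]
Our choice of $L$ gives
\begin{equation}\label{slack}
 \tfrac12(1+\eps)(1+1/L)\le\tfrac12+\tfrac34\eps .
\end{equation}
By \eqref{obtuse} and \eqref{slack}, a fresh step has $Q(w,w^-)\le(\frac12+\frac34\eps+o(1))\kappa_k^2$. So condition (a) of Lemma \ref{kernel} holds for large $n$ and $0<\nu<1$.

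Condition (b) consists of finitely many strict inequalities that depend continuously on $\nu$. It suffices to prove them at $\nu=0$, where their right side is $Q(u,w_m)$, and then take $\nu$ small. We set $\nu=0$ in Steps 4 and 5.

\paragraph{Step 4: comparators with zero amplitude.}
Let $u=*$, or let $u$ have depth less than $J$. Then $a_u=0$ and $v_u=0$. By \eqref{pair}, the quantity $c(u,w_k)-(\ell_{w_k}-\ell_u)$ is zero for $k<J$, equals $\Lambda/2$ for $k=J$, and is at most $3a_k^2$ for $k>J$. Also $Q(u,w_m)\le(\Lambda/2+L)a_m^2$. By \eqref{mass}, these quantities total at most $C_0(m-J+1)_+$.

If $u\ne*$, then $u$ is a strict ancestor of $w_m$, and the left side of \eqref{budget} is $-\sum c(u,w_k)$ over the nodes $w_k$ below $u$. The differences $\ell_u-\ell_{w_k}$ over these nodes sum to strictly more than $C_0(m-J+1)_+$, which proves \eqref{budget}. If $u=*$, then \eqref{budget} follows from $\sum_{k=1}^m\ell_{w_k}\le(C_0+1)K$, $T+1\le K$, and the choice of $d_*$.

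\paragraph{Step 5: the remaining comparators.}
Let $u\ne w_m$ be a child of $w_{j-1}$, with $J<j\le m$. If $u$ is reached by a fresh step, let $i_u$ be its index and put $\kappa_u:=\omega a_{j-1}/(1+3\eps)$. Otherwise put $\kappa_u:=0$. We must show that
\[
 P:=\big(\tfrac12+\eps\big)\kappa_u^2-\sum_{k=j}^mc(u,w_k)>Q(u,w_m).
\]
The one comparator not yet covered is $u=w_J$. Its inequality has this same form with $j=J+1$ and $\kappa_u=0$, so we treat it as an idle child of $w_J$. In all cases $\ell_{w_k}\le\ell_u$ for $k\ge j$, with strict inequality if $w_k$ is deeper than $u$.

Say that there is a \emph{hit} if $u$ is fresh and $i_u$ labels one of the steps $j,\dots,m$. With all sums restricted to $j\le k\le m$, define
\[
 A:=\sum_ka_{k-1}^2,\qquad G_k:=a_{k-1}(a_{k-1}-a_{j-1}),\qquad
 S:=\sum_{k\text{ fresh}}\kappa_k^2+\begin{cases}-\kappa_u^2&\text{with a hit},\\+\kappa_u^2&\text{without a hit}.\end{cases}
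\]
Either $S=0$ or $S\ge(\omega a_{j-1}/(1+3\eps))^2$. Each step changes the amplitude by a factor $1+o(1)$, so
\begin{equation}\label{slow}
 a_m^2-a_{j-1}^2=o(A),\qquad (a_m-a_u)^2=o(A).
\end{equation}

\smallskip
\emph{Distance estimate.} We claim that
\begin{equation}\label{dist}
 \|v_m-v_u\|_2^2\le(1+1/L)S .
\end{equation}
Suppose there is no hit. Then $v_u-v_{j-1}$ has nonnegative inner product with every increment in the window, because their common nonzero coordinates are negative in both. Write $v_m-v_u$ as the sum of these increments minus $v_u-v_{j-1}$, and apply \eqref{obtuse}.

Suppose there is a hit, and let $k_1$ be the first fresh step in the window. By \eqref{move}, $\kappa_{k_1}=\kappa_u$ and $a_{k_1}=a_u$. The vectors $v_u$ and $v_{k_1}$ differ only in whether the newest entry $\kappa_u$ sits at $i_u$ or at $i_{k_1}$. The index $i_u$ is raised no earlier than $i_{k_1}$, and to no smaller a value, so $v_m^{i_u}\ge v_m^{i_{k_1}}$. Hence $\|v_m-v_u\|_2\le\|v_m-v_{k_1}\|_2$, and \eqref{obtuse} again gives \eqref{dist}.

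\smallskip
\emph{Cost estimate.} We bound the terms of \eqref{pair}.
\begin{itemize}
\item Since $a_u\ge a_{j-1}$, the amplitude term is at most $\omega G_k+o(a_{k-1}^2)$.
\item The part $y/n$ of $z$ contributes at most $\omega\ip y{v_u}/n\le La_{k-1}^2/n=o(a_{k-1}^2)$ to the last term.
\item At a fresh step, the rest of the last term equals $-(1+3\eps)\kappa_k\big(\kappa_k-\kappa_u\mathbf 1_{\{i_k=i_u\}}\big)$. At the step producing a hit, $\kappa_k\kappa_u=\kappa_u^2+o(A)$ by \eqref{slow}.
\item At an idle step with index $i$, the rest of the last term equals $\omega(a_{k-1}-y_i)v_u^i$, by (G2). If $v_u^i>0$, then $i$ was first drawn in the active phase either at one of the last $L$ fresh steps before $j$, or at a step $\ge j$. In both cases $y_i\ge(1-o(1))a_{j-1}$. Since $v_u^i\le\omega a_{k-1}$, this contribution is at most $\omega^2G_k+o(a_{k-1}^2)$.
\end{itemize}
After subtracting $d_{w_k}$, each fresh step thus adds $(\frac12+2\eps)\kappa_k^2$ to $P$, and a hit removes $(1+3\eps)\kappa_u^2+o(A)$. Collecting all terms gives
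\begin{equation}\label{cost}
 P\ge\big(\tfrac12+\eps\big)S-\omega\sum_kG_k-\omega^2\sum_{k\text{ idle}}G_k-o(A).
\end{equation}
We now distinguish three cases.

\smallskip
\emph{Case 1: $S=0$.} Either $u$ and all steps of the window are idle, or the window has exactly one fresh step and that step is a hit. In both situations $(a_m,v_m)=(a_u,v_u)$, so $Q(u,w_m)=0$. Also $\sum_kd_{w_k}=(\frac12+\eps)\kappa_u^2$.

At a step with $(a_k,v_k)=(a_u,v_u)$, the last two terms of \eqref{pair} vanish. Any other step is idle and precedes the hit. There we have $a_k\le a_u$ and $z_{i_u}=0$, and $v_k-v_u$ is nonnegative off the coordinate $i_u$. So the last two terms of \eqref{pair} are nonpositive. Finally, $w_m\ne u$ forces $w_m$ to be deeper than $u$. Hence $P\ge\sum_k(\ell_u-\ell_{w_k})>0$.

\smallskip
\emph{Case 2: $S>0$ and $m-j+1<L/\eps$.} The window has bounded length, so $A=O(a_{j-1}^2)=O(S)$ and $\sum_kG_k=o(A)$. By \eqref{slack}, \eqref{slow}, \eqref{dist}, and \eqref{cost},
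\[
 P-Q(u,w_m)\ge\big(\tfrac14\eps-o(1)\big)S>0 .
\]

\smallskip
\emph{Case 3: $m-j+1\ge L/\eps$.} Now $a_{j-1}^2\le\eps A/L$, so $a_m^2\le(\eps/L+o(1))A$ by \eqref{slow}. Split the window into blocks of $L$ steps and a remainder of fewer than $L$ steps. Within a block, the amplitudes agree up to a factor $1+o(1)$. By (G1), the idle steps in the full blocks contribute at most $(\eps+o(1))A$ to $A$. The remainder contributes at most $La_m^2$. Therefore
\[
 \sum_{k\text{ idle}}G_k\le\sum_{k\text{ idle}}a_{k-1}^2\le(2\eps+o(1))A .
\]
Using $(1+3\eps)^{-2}\ge1-6\eps$ and $\kappa_u^2\le\eps\omega^2A$, we obtain $S\ge(1-9\eps-o(1))\omega^2A$. Since $v_m$ and $v_u$ are nonnegative,
\[
 \|v_m-v_u\|_2^2\le\|v_m\|_2^2+\|v_u\|_2^2\le2L\omega^2a_m^2,
\]
and so $Q(u,w_m)\le(2\eps+o(1))\omega^2A$. Combining these bounds with \eqref{growth} and \eqref{cost} gives
\[
 P-Q(u,w_m)\ge\Big[\omega^2\Big(\frac12-9\eps\Big)-\omega\chi-o(1)\Big]A>0,
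\]
where the last inequality is \eqref{choice}. This completes the verification of condition (b).

\paragraph{Step 6: the final gap.}
Fix a sufficiently small $\nu>0$, and take the kernel of Lemma \ref{kernel}. By induction on $k$, every good sequence produces $x_k=e_{w_k}$ for $0\le k\le K$.

Within $L$ consecutive active steps, the numbers $\log\lambda_k$ agree up to a factor $1+o(1)$. Hence \eqref{move} and (G1) give
\[
 \log a_K\ge\sum_{k\text{ fresh}}\log\lambda_k-o(1)
 \ge(1-\eps-o(1))\,\alpha\log\frac{\tau_{J+1}}{\tau_{K+1}}-o(1)
 \ge(1-3\eps)\alpha\log n
\]
for large $n$. Let $1\le t\le n$. By \eqref{ratio}, each of the last $\min\{t,T\}$ amplitudes is at least $a_Kt^{-\alpha}$. Thus $a(\bar x_{K,t})\ge(T/n)a_Kt^{-\alpha}$.

On the simplex, $\ell\ge0$ and $\frac1n\sum_iv^i\le La/n\le a/2$. Jensen's inequality over $i$ then gives $F\ge Ma^2/8$. The sequence is good with probability at least $1/2$, and $F\ge0$ otherwise. Using $2\alpha<\gamma$ and $\alpha<1/3$, we conclude that, for large $n$,
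\[
 \E F(\bar x_{K,t})-F(x^*)\ge\frac M{16}\Big(\frac Tn\Big)^2n^{2\alpha(1-3\eps)}t^{-\gamma}
 \ge\frac M{20}\,n^{2\alpha-4\eps}\,t^{-\gamma}.
\]
On the other hand, $\Delta_0=(C_0+1)/\eta$ and $D_\psi(x^*,x_0)=(2C_0+2)K$. Since $K\ge n$,
\[
 0<\cE_K\le\frac{3(C_0+1)M}{\omega}.
\]
The first inequality in \eqref{choice} now gives the theorem for all sufficiently large $n$.\qed

\end{document}
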